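# Step sizes and strong convergence of the affine scaling algorithm for convex semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Qian, Liao and Sun proved that step size control makes every accumulation point of the affine scaling algorithm optimal for a linearly constrained convex semidefinite program. They asked whether more freedom in the step sizes or the starting point can make the whole sequence converge. We study this question in their setting, where the problem has an interior feasible point and a nonempty bounded solution set. If a strictly complementary solution exists, the answer is yes for every continuously differentiable convex objective: a new Armijo-type rule gives convergence from any interior point, without nondegeneracy assumptions. In general the answer is no. We construct a problem with 4 × 4 matrices and a $C^\infty$ convex objective on which no starting point and no positive step sizes give convergence to an optimal solution. On every standard form polyhedron of dimension at least two, smooth convex objectives also defeat all steps bounded by a fixed fraction of the distance to the boundary, and every rule that makes finitely many oracle calls per iteration.

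**Keywords** Affine scaling · Convex semidefinite programming · Convergence of iterates · Strict complementarity

**Mathematics Subject Classification** 90C22 · 90C25 · 90C51

## 1 Introduction

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{tr}(AB)$. The relations $X\succeq0$ and $X\succ0$ denote positive semidefiniteness and positive definiteness. The problem studied in this paper is

$$\min\ f(X)\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq0,\tag{P}$$

where $f:\mathcal S^n\to\mathbb R$ is convex and continuously differentiable. Its feasible set is $\mathcal P^+$, the set of positive definite feasible points is $\mathcal P^{++}$, the optimal value is $f^*$, and the optimal solution set is $\Omega$.

The affine scaling algorithm goes back to Dikin [3]. For linear programming, convergence of the iterates without nondegeneracy assumptions was established by Tseng and Luo [15] and by Tsuchiya and Muramatsu [17]. Second-order versions have been analyzed for convex quadratic objectives [8,12] and for convex objectives under conditions on the Hessian [9,13]. The first-order version was studied by Gonzaga and Carlos [5] and by Tseng, Bomze and Schachinger [14]. For semidefinite programming, Muramatsu [10] showed that the usual short and long steps can lead to a non-optimal limit, even when $f$ is linear.

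Qian, Liao and Sun [11] removed this obstacle by controlling the step size. Under their rule, every accumulation point is optimal. They left open *strong convergence*, meaning convergence of the whole sequence, and noted that it was unresolved even for diagonal $X$. Their closing question is whether it can be obtained through more flexibility in the step sizes or the initial point.

We prove the following under the standing assumptions of [11], which are recalled in Sect. 2.

1. If (P) has a strictly complementary solution, an implementable step size rule gives strong convergence from every interior point (Theorem 2). Neither a Lipschitz condition on $\nabla f$ nor nondegeneracy is required.
2. There is an instance of (P) with a $C^\infty$ objective on which no affine scaling sequence converges to an optimal solution (Theorem 3). The starting point and the positive step sizes may be chosen with full knowledge of the problem.
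3. In the diagonal case, every feasible set of dimension at least two carries a $C^\infty$ convex objective that defeats all steps bounded by a fixed fraction of the distance to the boundary. Without that bound, every rule that makes finitely many oracle calls per iteration still fails on some such objective (Theorem 4).

The positive result rests on a new Lyapunov function. It combines the function used in [11], which was inspired by Losert and Akin [6], with a matrix version of Tsuchiya's local Karmarkar potential [16,17]. Strict complementarity plays a similar role in McLinden's convergence theorem for the central path [7].

The closest precedents for the negative results are the oscillating central paths of Gilbert, Gonzaga and Karas [4] and the counterexamples of Bolte and Pauwels [1]. The latter include a nonconvergent Bregman method with a specially constructed kernel. We borrow from these works the idea of tilting the level sets back and forth as they shrink. In our setting the geometry is prescribed and the step sizes are free, so a long step might jump over every unfavorable tilt. We exclude such jumps by a semidefinite constraint, and in the diagonal case we counter them by an adversary argument. For recent convergence rates of the related mirror descent methods with logarithmic barriers, see [2].

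Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive constants that do not depend on the iteration index and may change from line to line.

We use the direction of [10,11]. For $X\in\mathcal P^{++}$, the dual estimate $S(X)$ is the matrix $S\in\nabla f(X)+\operatorname{span}\{A_i\}$ that minimizes $\|X^{1/2}SX^{1/2}\|_F$. The affine scaling direction is $D(X)=-XS(X)X$. An *affine scaling sequence* is any sequence in $\mathcal P^{++}$ satisfying

$$X_{k+1}=X_k+\alpha_kD(X_k),\qquad\alpha_k>0.\tag{1}$$

Section 2 introduces the Lyapunov function, Sect. 3 states the step size rule, and Sect. 4 proves strong convergence. Section 5 contains the semidefinite counterexample and Sect. 6 treats the diagonal case. Section 7 records what remains open.

## 2 Properties of the affine scaling direction

As in [11], we impose three assumptions.

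**Assumption 1** $\mathcal P^{++}\ne\emptyset$.

**Assumption 2** $A_1,\dots,A_m$ are linearly independent.

**Assumption 3** $\Omega$ is nonempty and bounded.

The level sets of $f$ in $\mathcal P^+$ are then compact [11, Lemma 3]. Let $\mathcal L=\{H\in\mathcal S^n:A_i\bullet H=0\text{ for all }i\}$. For $X\in\mathcal P^{++}$, put

$$d=X^{1/2}S(X)X^{1/2},\qquad\delta=\|d\|_F,\qquad\varphi=f(X)-f^*.$$

The normal equations defining $S(X)$ give

$$D(X)\in\mathcal L,\qquad\operatorname{tr}\big(X^{-1}D(X)X^{-1}H\big)=-\nabla f(X)\bullet H\quad(H\in\mathcal L).\tag{2}$$

Thus $-D(X)$ is the gradient of $f$ for the inner product that the Hessian of $-\ln\det X$ induces on $\mathcal L$. In particular, $\nabla f(X)\bullet D(X)=-\delta^2$. The map $S$ is continuous on $\mathcal P^{++}$ and vanishes there exactly at optimal points.

Following [11], define

$$V(X,Y)=\ln\det X+X^{-1}\bullet Y.$$

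If $Y\succ0$, then $V(\cdot,Y/2)$ is minimized at $Y/2$. Hence, for matrices of any order,

$$V(X,Y)\ge\tfrac12X^{-1}\bullet Y+\ln\det(Y/2).\tag{3}$$

**Lemma 1** *Let $X\in\mathcal P^{++}$ and $X^+=X+\alpha D(X)$, where $\alpha>0$ and $\tau:=\alpha\delta\le1/2$. Then $X^+\in\mathcal P^{++}$ and*

$$(X^+)^{-1}=X^{-1}+\alpha S(X)+E,\qquad0\preceq E\preceq2\tau^2X^{-1}.\tag{4}$$

*Moreover, for every $Y\in\mathcal P^+$,*

$$V(X^+,Y)-V(X,Y)\le-\alpha\big(f(X)-f(Y)\big)+2\tau^2X^{-1}\bullet Y.\tag{5}$$

*Proof* We have $X^+=X^{1/2}(I-\alpha d)X^{1/2}$ and $\|\alpha d\|\le\tau$. Applying $0\le(1-t)^{-1}-1-t\le2t^2$ to the eigenvalues of $\alpha d$ gives (4). Also $\ln\det(I-\alpha d)\le-\alpha S(X)\bullet X$. These two estimates imply (5), because

$$S(X)\bullet(X-Y)=\nabla f(X)\bullet(X-Y)\ge f(X)-f(Y).\tag{6}$$

∎

When all optimal solutions are singular, $V(X,Y)$ with $Y\in\Omega$ is unbounded below, so (5) does not give strong convergence. We now add a correction that removes this defect.

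Let $q$ be the dimension of the common kernel of the matrices in $\Omega$. The algorithm is invariant under orthogonal changes of basis, so we may assume that this kernel is spanned by the last $q$ unit vectors. Partition $X\in\mathcal P^{++}$ and $Y\in\Omega$ as

$$X=\begin{pmatrix}X_B&X_C\\X_C^T&Z\end{pmatrix},\qquad Y=\begin{pmatrix}Y_B&0\\0&0\end{pmatrix},\qquad Z\in\mathcal S^q,$$

and set

$$K=X_CZ^{-1}X_C^T,\qquad U=X_B-K.$$

Then $\det X=\det U\det Z$, and $U^{-1}$ is the upper left block of $X^{-1}$. Our Lyapunov function is

$$\begin{aligned}L(X,Y)&=V(X,Y)-2\ln\det Z+q\ln\varphi\\&=V(U,Y_B)+\big(q\ln\varphi-\ln\det Z\big).\end{aligned}\tag{7}$$

Terms belonging to an empty block are omitted. In particular, $L=V$ if $q=0$.

Suppose $q\ge1$, so that $\varphi>0$ on $\mathcal P^{++}$. Let $J$ consist of the last $q$ columns of $I$, and put

$$Q=X^{1/2}JZ^{-1/2},\qquad\Pi=QQ^T,\qquad\sigma=\Pi\bullet d,\qquad R=d-\frac{\varphi}{q}\Pi.$$

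Since $Q^TQ=I$, the matrix $\Pi$ is an orthogonal projector of rank $q$.

**Theorem 1** *In the setting of Lemma 1, let $q\ge1$ and suppose that $f(X^+)\le f(X)-(1-\varepsilon)\alpha\delta^2$ for some $\varepsilon\in[0,1]$. Then, for every $Y\in\Omega$,*

$$L(X^+,Y)-L(X,Y)\le-(1-\varepsilon)\frac{q\alpha}{\varphi}\|R\|_F^2+2\sqrt q\,\varepsilon\tau+2\tau^2\big(1+X^{-1}\bullet Y\big).\tag{8}$$

*Proof* We estimate the three terms in the first line of (7). By (5), the change in $V$ is at most $-\alpha\varphi+2\tau^2X^{-1}\bullet Y$.

Next, $Z^+=Z^{1/2}(I-\alpha Q^TdQ)Z^{1/2}$. Since $\ln(1-t)\ge-t-t^2$ for $|t|\le1/2$,

$$\ln\det Z^+-\ln\det Z\ge-\alpha\sigma-\tau^2.\tag{9}$$

Finally, $\|R\|_F^2=\delta^2-2\sigma\varphi/q+\varphi^2/q$. The assumed decrease of $f$ therefore gives

$$q\ln\frac{\varphi^+}{\varphi}\le-(1-\varepsilon)\frac{q\alpha\delta^2}{\varphi}=-(1-\varepsilon)\alpha\Big(2\sigma-\varphi+\frac q\varphi\|R\|_F^2\Big).$$

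When the three changes are added, the multiples of $2\sigma-\varphi$ cancel except for $\varepsilon\alpha(2\sigma-\varphi)$. This is at most $2\sqrt q\,\varepsilon\tau$, because $\sigma\le\sqrt q\,\delta$. ∎

## 3 A new step size rule

The errors in (8) suggest making both $\sum\tau_k^2$ and $\sum\varepsilon_k\tau_k$ finite. The Armijo test must then become stricter along the way, but not so quickly that the algorithm stalls. We achieve this by tying the tolerance to the distance already travelled.

Fix $\beta\in(0,1)$ and $X_0\in\mathcal P^{++}$. A subscript $k$ indicates evaluation at $X_k$, and $\tau_k=\alpha_k\delta_k$.

**Step 1:** Set

$$\varepsilon_k=\Big(2+\sum_{j<k}\tau_j\Big)^{-2}.\tag{10}$$

**Step 2:** Take as $\alpha_k$ the largest $\alpha\in\{\beta^l\varepsilon_k/\delta_k:l=0,1,\dots\}$ for which

$$f\big(X_k+\alpha D(X_k)\big)\le f(X_k)-(1-\varepsilon_k)\alpha\delta_k^2.\tag{11}$$

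If $\delta_k=0$, then $X_k$ is optimal and the algorithm stops. From now on we consider infinite runs.

The rule is well defined, since the directional derivative is $-\delta_k^2$ and $\varepsilon_k>0$. We have $\tau_k\le\varepsilon_k\le1/4$, so the iterates stay in $\mathcal P^{++}$. With $\ell_k=2+\sum_{j<k}\tau_j$, we have $\ell_{k+1}\le2\ell_k$, and hence

$$\sum_k\tau_k^2\le\sum_k\varepsilon_k\tau_k\le2\sum_k\Big(\frac1{\ell_k}-\frac1{\ell_{k+1}}\Big)\le1.\tag{12}$$

## 4 Strong convergence of the affine scaling algorithm

Problem (P) satisfies *strict complementarity* if there are $Y^*\in\Omega$ and $S^*\in\nabla f(Y^*)+\operatorname{span}\{A_i\}$ with

$$S^*\succeq0,\qquad S^*\bullet Y^*=0,\qquad Y^*+S^*\succ0.$$

We need two simple lemmas.

**Lemma 2** *Under strict complementarity, $Y_B^*\succ0$, the gradient $\nabla f$ is constant on $\Omega$, and*

$$\varphi\ge c\operatorname{tr}Z\quad\text{on }\mathcal P^+.\tag{13}$$

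*Proof* For feasible $X$, convexity gives $\varphi\ge\nabla f(Y^*)\bullet(X-Y^*)=S^*\bullet X$. Thus $YS^*=0$ for every $Y\in\Omega$. Since the range of $S^*$ equals $\ker Y^*$, it is the common kernel of $\Omega$. This proves $Y_B^*\succ0$ and (13).

It also shows that every $Y\in\Omega$ minimizes $f(X)-\nabla f(Y^*)\bullet X$ over $\mathcal S^n$, as $Y^*$ does. Hence $\nabla f(Y)=\nabla f(Y^*)$. ∎

**Lemma 3** *Let $a_k,b_k,e_k\ge0$, with $\sum a_k<\infty$ and $\sum e_k<\infty$.*

(a) *If $p_k\ge0$ and $p_{k+1}\le(1+a_k)p_k-b_k+e_k$, then $p_k$ converges and $\sum b_k<\infty$.*

(b) *If $p_{k+1}\le(1-\lambda_k)p_k+e_k$, where $\lambda_k\in[0,1]$ and $\sum\lambda_k=\infty$, then $\limsup p_k\le0$.*

*Proof* Both facts are standard. For (a), divide by $\prod_{j\le k}(1+a_j)$ and sum. For (b), iterating from an index $l$ gives $\limsup p_k\le\sum_{j\ge l}e_j$. ∎

**Theorem 2** *Let Assumptions 1–3 hold, and let $\{X_k\}$ be generated by (1), (10) and (11) from any $X_0\in\mathcal P^{++}$.*

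(i) *The sequence is bounded, and all its accumulation points are optimal.*

(ii) *Under strict complementarity, $X_k$ converges to an optimal solution $X_\infty$ of maximal rank $n-q$.*

(iii) *Under strict complementarity, and if $q\ge1$, the averaged dual estimates*

$$\bar S_k=\frac1{t_k}\sum_{j<k}\alpha_jS_j,\qquad t_k=\sum_{j<k}\alpha_j,$$

*converge to the analytic center of the set of optimal dual slacks*

$$\mathcal D=\{S\in\nabla f(X_\infty)+\operatorname{span}\{A_i\}:S\succeq0,\ S\bullet X_\infty=0\}.$$

*This is the element of $\mathcal D$ whose lower right $q\times q$ block has the largest determinant.*

*Proof* **Proof of (i).** We adapt the argument of [11, Theorem 2]. The values $f(X_k)$ decrease to some $f_\infty$, so the sequence is bounded. Suppose $f_\infty>f^*$, and choose $\bar Y\in\mathcal P^{++}$ with $f(\bar Y)<f_\infty$.

By (3) and (5), the nonnegative numbers $p_k=V(X_k,\bar Y)-\ln\det(\bar Y/2)$ satisfy $p_{k+1}\le(1+4\tau_k^2)p_k$. They are bounded by (12), and so $X_k^{-1}$ is bounded by (3). The closure of $\{X_k\}$ is therefore a compact subset of $\mathcal P^{++}$ containing no optimal point. Consequently $\delta_k\ge c$.

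Now (11) gives $\sum\tau_k<\infty$. Hence $\varepsilon_k\ge c$ and $\alpha_k\to0$, so for large $k$ the trial step $\alpha_k/\beta$ was rejected. On the other hand, uniform continuity of $\nabla f$ on compact sets gives

$$f\big(X_k+\alpha D(X_k)\big)=f(X_k)-\alpha\delta_k^2+o(\alpha)$$

uniformly in $k$. Since $\varepsilon_k\delta_k^2\ge c$, all steps below a fixed threshold satisfy (11). This is a contradiction.

**Proof of (ii).** If $q=n$, then $\Omega=\{0\}$ and (ii) follows from (i). The first step below remains valid in that case and will be used for (iii).

*Step 1: convergence of the Lyapunov function.* By (13) and the arithmetic–geometric mean inequality, $q\ln\varphi-\ln\det Z$ is bounded below. Thus (3) and (7) give a constant $C_0$ such that

$$p_k:=L(X_k,Y^*)+C_0\ge\tfrac12U_k^{-1}\bullet Y_B^*=\tfrac12X_k^{-1}\bullet Y^*.$$

Insert this bound into (8), or into (5) if $q=0$. By (12) and Lemma 3(a), $p_k$ converges, and for $q\ge1$,

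$$\sum_k\frac{\alpha_k}{\varphi_k}\|R_k\|_F^2<\infty.\tag{14}$$

In particular, $U_k^{-1}$ is bounded. So is $U_k$, since $0\prec U_k\preceq X_{B,k}$.

For an arbitrary $Y\in\Omega$, the sequence $L(X_k,Y)$ is now bounded below and $X_k^{-1}\bullet Y$ is bounded. The same one-step inequality shows that $L(X_k,Y)$ converges. Subtracting two such sequences, we find that

$$U_k^{-1}\bullet(Y_B'-Y_B'')\quad\text{converges for all }Y',Y''\in\Omega.\tag{15}$$

*Step 2: $K_k\to0$.* This step is needed only for $0<q<n$. Put $\lambda_k=\alpha_k\varphi_k/q$, so that $\alpha_kd_k=\lambda_k\Pi_k+\alpha_kR_k$. By (6),

$$\varphi_k\le d_k\bullet\big(I-X_k^{-1/2}Y^*X_k^{-1/2}\big)\le\delta_k\big(\sqrt n+X_k^{-1}\bullet Y^*\big).$$

Hence $\lambda_k\le C\tau_k\to0$.

By (i), $Z_k\to0$. It follows from (9) and (12) that $\sum\alpha_k\sigma_k=+\infty$. Since

$$\sigma_k=\varphi_k+\Pi_k\bullet R_k\le2\varphi_k+q\|R_k\|_F^2/\varphi_k,$$

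relation (14) implies $\sum\lambda_k=\infty$.

The upper left block of $X^{1/2}\Pi X^{1/2}=XJZ^{-1}J^TX$ is $K$. Therefore

$$X_{B,k+1}=X_{B,k}-\lambda_kK_k+O(\alpha_k\|R_k\|_F).$$

The upper left block of $X^{-1/2}\Pi X^{-1/2}=JZ^{-1}J^T$ is zero. Taking upper left blocks in (4) thus gives

$$\|U_{k+1}^{-1}-U_k^{-1}\|\le\|U_k^{-1}\|\big(\alpha_k\|R_k\|_F+2\tau_k^2\big).$$

Both $U_k$ and $U_k^{-1}$ are bounded, so $U_{k+1}-U_k=O(\alpha_k\|R_k\|_F+\tau_k^2)$. As $K=X_B-U$, we obtain

$$\operatorname{tr}K_{k+1}\le(1-\lambda_k)\operatorname{tr}K_k+C\alpha_k\|R_k\|_F+C\tau_k^2.$$

For any $\eta>0$,

$$C\alpha_k\|R_k\|_F\le\eta\lambda_k+\frac{C^2q}{4\eta}\,\frac{\alpha_k}{\varphi_k}\|R_k\|_F^2.$$

By (12) and (14), Lemma 3(b) applies to $\operatorname{tr}K_k-\eta$ for large $k$. Thus $\limsup\operatorname{tr}K_k\le\eta$. Since $\eta$ is arbitrary and $K_k\succeq0$, we get $K_k\to0$.

*Step 3: uniqueness of the accumulation point.* Let $Y'$ and $Y''$ be accumulation points of $\{X_k\}$. They belong to $\Omega$. By Step 2, $U_k$ tends to $Y_B'$ and $Y_B''$ along the corresponding subsequences. These blocks are positive definite because $U_k^{-1}$ is bounded. Now (15) yields

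$$\big((Y_B')^{-1}-(Y_B'')^{-1}\big)\bullet(Y_B'-Y_B'')=0.$$

Strict concavity of $\ln\det$ forces $Y_B'=Y_B''$. This proves (ii).

**Proof of (iii).** We have $t_k\to\infty$, because the argument giving $\sum\lambda_k=\infty$ applies whenever $q\ge1$.

Take the inner product of (4) with $X_0-Y^*\in\mathcal L$. The sequence

$$p_k=X_k^{-1}\bullet(X_0-Y^*)+\sup_jX_j^{-1}\bullet Y^*$$

satisfies $p_k\ge X_k^{-1}\bullet X_0$ and $p_{k+1}\le(1+2\tau_k^2)p_k+C\alpha_k$. Hence $\|X_k^{-1}\|\le C(1+t_k)$. By (12), the errors in (4) then satisfy $\sum_{j<k}\|E_j\|=o(t_k)$, so

$$\bar S_k-X_k^{-1}/t_k\to0.$$

Thus $\bar S_k$ is bounded. Any accumulation point $\bar S$ lies in $\mathcal D$, because $\nabla f(X_k)\to\nabla f(X_\infty)$ and $X_k^{-1}\bullet X_\infty$ is bounded.

An element $S\in\mathcal D$ vanishes outside its lower right block, which we call $S_Z$. Moreover, for $S\in\mathcal D$ and every $k$,

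$$(S-\bar S)\bullet X_k=(S-\bar S)\bullet(X_k-X_\infty)=0.\tag{16}$$

By Lemma 2, $S^*\in\mathcal D$. Hence $\bar S\bullet X_0=S^*\bullet X_0>0$, and so $\bar S\ne0$.

Since $K_k\to0$ and $U_k^{-1}$ is bounded, the block inversion formula shows that the lower right block of $X_k^{-1}$ is $Z_k^{-1/2}(I+o(1))Z_k^{-1/2}$. Therefore $(t_kZ_k)^{-1}\to\bar S_Z$ along the subsequence defining $\bar S$.

As $L(X_k,Y^*)$ is bounded above, (7) and (13) give $\operatorname{tr}Z_k\le C\varphi_k\le C(\det Z_k)^{1/q}$. The condition numbers of the $Z_k$ are thus bounded, and the nonzero limit $\bar S_Z$ is positive definite. Multiplying (16) by $t_k$ and passing to the limit gives

$$\bar S_Z^{-1}\bullet(S_Z-\bar S_Z)=0\qquad(S\in\mathcal D).$$

Hence $\bar S$ is the unique maximizer of $\ln\det S_Z$ on $\mathcal D$. ∎

## 5 A problem on which all step sizes fail

We first construct a family of convex functions of two variables $(u,z)$. For a sign $s\in\{-1,1\}$, let

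$$h_s(u,\zeta)=\max\{0,\ \zeta+su-2,\ 2\zeta-20,\ \zeta+10|u|-18\}.$$

Let $H_s$ be the convolution of $h_s$ with an even $C^\infty$ probability density supported in the disc of radius $1/10$. It is nonnegative, convex and nondecreasing in $\zeta$, and each of its derivatives of positive order is bounded.

Fix a nonnegative $C^\infty$ convex function $W$ on $\mathbb R$ whose zero set is $[-1,1]$. For a sequence of signs $\omega=(\omega_j)_{j\ge1}$, define

$$\Phi^\omega(u,z)=W(u)+\sum_{j\ge1}w_j2^{-j}H_{\omega_j}(u,2^jz),\qquad w_j=2^{-j^2}.\tag{17}$$

We say that $z$ has *type $s$* if $2^{-i-1}<z\le2^{-i}$ for some $i\ge1$ with $\omega_i=\dots=\omega_{i+5}=s$.

**Lemma 4** *The function $\Phi=\Phi^\omega$ has the following properties.*

(a) *It is nonnegative, convex and $C^\infty$ on $\mathbb R^2$, and $\Phi_z>0$ for $z>0$. Its zero set in $\{z\ge0\}$ is $[-1,1]\times\{0\}$.*

(b) *If $z$ has type $s$, $|u|\le5/4$ and $su\ge-1$, then $s\Phi_u\ge z\Phi_z/24$.*

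(c) *At each point of $\mathbb R^2$, the value and all derivatives of $\Phi$ are determined by finitely many of the signs $\omega_j$.*

*Proof* The series and all its termwise derivatives converge locally uniformly. This gives smoothness, convexity and nonnegativity.

Within distance $1/10$ of the strip $|u|\le5/4$, the fourth entry in $h_s$ is smaller than the second. On this strip, $\nabla H_s$ is therefore a convex combination of $(0,0)$, $(s,1)$ and $(0,2)$. Comparing the first three entries gives, on the same strip,

- $H_s=0$ and $\nabla H_s=0$ for $\zeta\le1/2$;
- $\nabla H_s=p\,(s,1)$ with $p\in[0,1]$ for $\zeta\le16$, and $p=1$ for $4\le\zeta\le16$;
- $\nabla H_s=(0,2)$ for $\zeta\ge20$.

For any fixed $u$, we also have $\nabla H_s=(0,2)$ when $\zeta$ is large. The remaining claims in (a) follow.

For (b), let $2^{-i-1}<z\le2^{-i}$. The terms with $j<i$ have zero gradient. For $i\le j\le i+3$, write $\nabla H_s(u,2^jz)=p_j(s,1)$, and set $P=\sum_{j=i}^{i+3}w_jp_j$. Since $p_{i+3}=1$, we have $P\ge w_{i+3}$.

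The terms $j=i+4,i+5$ contribute nonnegatively to $s\Phi_u$, and the later terms contribute zero. Also $sW'(u)\ge0$. Thus

$$s\Phi_u\ge2^{-i-3}P\ge zP/8,\qquad\Phi_z\le P+2\sum_{j\ge i+4}w_j\le3P,$$

which proves (b).

For (c), the second entry of $h_s$ can exceed all the others only if $|u|<16/9$ and $2/9<\zeta<20$. Hence $H_1=H_{-1}$ outside the strip $1/10\le\zeta\le21$. For a fixed $z$, only finitely many $j$ have $2^jz$ in this interval. ∎

Property (b) will force $u$ to drift whenever $z$ changes. The next lemma describes the effect of this drift.

**Lemma 5** *Let $z_k>0$, $z_k\to0$ and $\limsup|u_k|\le1$. Fix a sign $s$, and suppose that for all large $k$,*

$$z_k\text{ has type }s\text{ and }su_k\ge-1\quad\Longrightarrow\quad s(u_{k+1}-u_k)\le-c\,\frac{|z_{k+1}-z_k|}{z_k}.\tag{18}$$

*Then $-s$ is an accumulation point of $\{u_k\}$ in each of the following cases:*

(a) *$\omega_j=s$ for all large $j$;*

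(b) *$\omega_j=(-1)^{\lfloor\sqrt j\rfloor}$, and $z_{k+1}\ge\theta z_k$ for all $k$ and some $\theta>0$.*

*Proof* Suppose that $-s$ is not an accumulation point. Then $su_k\ge-1$ for all large $k$.

In case (a), summing (18) gives $\sum|z_{k+1}/z_k-1|<\infty$. The product of the positive ratios $z_{k+1}/z_k$ then has a positive limit, contrary to $z_k\to0$.

In case (b), there are intervals $(a,b]$ consisting of points of type $s$, with $b$ arbitrarily small and $b/a$ arbitrarily large. Let $k_2$ be the first index with $z_{k_2}\le a$, and let $k_1$ be the last earlier index with $z_{k_1}>b$. Then $k_1\to\infty$ as $b\to0$. Furthermore, $z_{k_1+1}>\theta b$, and $z_k\in(a,b]$ for $k_1<k<k_2$.

Since $|z_{k+1}-z_k|/z_k\ge\theta\ln(z_k/z_{k+1})$, summing (18) over these indices gives

$$s(u_{k_2}-u_{k_1+1})\le-c\,\theta\ln(\theta b/a).$$

The right side is unbounded below, while $\{u_k\}$ is bounded. ∎

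It remains to enforce the hypothesis $z_{k+1}\ge\theta z_k$. We do so with a third variable $y$ that does not appear in the objective. Take $\omega_j=(-1)^{\lfloor\sqrt j\rfloor}$, and consider

$$\min\ \Phi^\omega(u,z)\quad\text{s.t.}\quad X=\begin{pmatrix}u+2&0&0&0\\0&y&0&0\\0&0&1&y\\0&0&y&z\end{pmatrix}\succeq0.\tag{19}$$

This is an instance of (P) with seven independent equations and the $C^\infty$ convex objective $f(X)=\Phi^\omega(X_{11}-2,X_{44})$. Its interior feasible points are given by $u>-2$, $y>0$ and $z>y^2$. Its solution set is the segment $\Omega=\{|u|\le1,\ y=z=0\}$. Thus Assumptions 1–3 hold.

**Theorem 3** *No affine scaling sequence for problem (19) converges to an optimal solution, whatever the starting point and the positive step sizes. More precisely, if $\operatorname{dist}(X_k,\Omega)\to0$, then both endpoints of $\Omega$ are accumulation points of $\{X_k\}$.*

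*Proof* With $g=z-y^2$, the Hessian of $-\ln\det X$ is the quadratic form

$$\frac{du^2}{(u+2)^2}+\Big(\frac1{y^2}+\frac2g\Big)dy^2+\frac{(dz-2y\,dy)^2}{g^2}.$$

Put $r=y^2/z\in(0,1)$. Solving (2) gives

$$D_u=-(u+2)^2\Phi_u,\qquad\frac{D_y}{y}=-z\Phi_z\frac{2r(1-r)}{1+r},\qquad\frac{D_z}{z}=-z\Phi_z\frac{(1-r)(1+3r^2)}{1+r}.$$

Every step therefore has the form

$$z^+=(1-\lambda)z,\qquad y^+=\big(1-\lambda\kappa(r)\big)y,\qquad\kappa(r)=\frac{2r}{1+3r^2}\le\frac1{\sqrt3}<\frac35,$$

where $0<\lambda<1$. We also have $\lambda\le\alpha z\Phi_z$, because $(1-r)(1+3r^2)\le1+r$. The new ratio is

$$r^+=r\,\frac{(1-\lambda\kappa(r))^2}{1-\lambda}.\tag{20}$$

If $r\le1/3$, then $\kappa(r)\le1/2$, and $(1-\lambda/2)^2\ge1-\lambda$ gives $r^+\ge r$. If $r\ge1/3$, then $r^+\ge\frac13\left(\frac25\right)^2>\frac1{20}$. Hence

$$r_k\ge\underline r:=\min\{r_0,1/20\}\quad\text{for all }k.$$

Since $r^+<1$, equation (20) implies $1-\lambda\ge4\underline r/25$. Thus, for all admissible step sizes,

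$$z_{k+1}\ge\frac{4\underline r}{25}\,z_k.$$

Now suppose $\operatorname{dist}(X_k,\Omega)\to0$, so that $|u_k|\le5/4$ for large $k$. If $z_k$ has type $s$ and $su_k\ge-1$, Lemma 4(b) yields

$$s(u_{k+1}-u_k)\le-\frac9{16}\cdot\frac{\alpha_kz_k\Phi_z}{24}\le-\frac1{48}\cdot\frac{z_k-z_{k+1}}{z_k}.$$

Lemma 5(b) applies to both signs, so both $-1$ and $1$ are accumulation points of $\{u_k\}$. ∎

## 6 A special case of problem (P)

When all matrices are diagonal, (P) becomes

$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathcal P^+=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}.\tag{21}$$

Here $-D(x)$ is the gradient of $f$ on $\mathcal L=\ker A$ for the inner product $\langle v,v'\rangle_x=\sum_iv_iv_i'/x_i^2$. We consider two classes of step size rules.

Steps have *bounded fraction* if $\alpha_k\le\gamma\rho(x_k)$ for all $k$ and some $\gamma<1$, where $\rho(x)$ is the step to the boundary along $D(x)$. The constant $\gamma$ may depend on the sequence. This class contains both rules of [11] and the rule of Sect. 3.

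An *oracle rule* is a deterministic procedure that chooses $x_0,\alpha_0,\alpha_1,\dots$ so as to produce an affine scaling sequence. It knows $A$ and $b$, and it learns about $f$ through finitely many queries before each choice. A query returns the value and all derivatives of $f$ at a chosen point of $\mathbb R^n$. The rule has unlimited memory and computing power, need not decrease $f$, and may step arbitrarily close to the boundary.

**Theorem 4** *Let the feasible set of (21) satisfy Assumptions 1 and 2 and have dimension at least two.*

(i) *There is a $C^\infty$ convex objective satisfying Assumption 3 for which no affine scaling sequence with steps of bounded fraction converges to an optimal solution.*

(ii) *For every oracle rule, there is a $C^\infty$ convex objective satisfying Assumption 3 on which the generated sequence does not converge to an optimal solution.*

*Proof* The polyhedron is pointed and has dimension at least two, so it has an edge $F$ that is a proper face. Let $N$ be the set of coordinates that vanish on $F$, and put $z(x)=\sum_{i\in N}x_i$. Then $F=\{x\in\mathcal P^+:z(x)=0\}$.

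Choose an affine function $u$ that maps a compact segment in the relative interior of $F$ onto $[-1,1]$. By Lemma 4(a), this segment is the solution set $\Omega$ for each of the objectives

$$f^\omega(x)=\Phi^\omega\big(u(x),z(x)\big).$$

We first verify (18), for both signs, along any affine scaling sequence approaching $\Omega$. Let $v_u,v_z\in\mathcal L$ be the gradients of $u,z$ for $\langle\cdot,\cdot\rangle_x$, and denote their inner products by $a_{uu},a_{uz},a_{zz}$. Then

$$u^+-u=-\alpha(a_{uu}\Phi_u+a_{uz}\Phi_z),\qquad z^+-z=-\alpha(a_{uz}\Phi_u+a_{zz}\Phi_z).\tag{22}$$

We claim that near $\Omega$,

$$a_{uu}\ge c,\qquad a_{zz}\le z^2,\qquad|a_{uz}|\le Cz^2.\tag{23}$$

Let $e$ be the direction of $F$, normalized by $\nabla u^Te=1$. We have $e_N=0$, and the coordinates of $x$ outside $N$ are bounded above and away from zero near $\Omega$. Hence $c\le\|e\|_x\le C$. The first bound follows from $\langle v_u,e\rangle_x=1$. The second follows from

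$$a_{zz}=\sum_{i\in N}(v_z)_i\le z\|v_z\|_x.$$

For the third bound, note that $\{v\in\mathcal L:v_N=0\}$ is spanned by $e$. Therefore $\|v-(\nabla u^Tv)e\|\le C\|v_N\|$ for all $v\in\mathcal L$. Since $\|(v_z)_N\|\le z\|v_z\|_x\le z^2$, we get $\|v_z-a_{uz}e\|\le Cz^2$. Together with $\langle v_z,e\rangle_x=0$, this gives

$$|a_{uz}|\,\|e\|_x^2=|\langle v_z-a_{uz}e,e\rangle_x|\le Cz^2,$$

because only coordinates outside $N$ enter the inner product. This proves (23).

If $z$ has type $s$ and $su\ge-1$, then near $\Omega$ Lemma 4 gives $0<z\Phi_z\le24s\Phi_u$. For small $z$, (22) and (23) imply

$$s(u^+-u)\le-c\alpha|\Phi_u|,\qquad|z^+-z|\le C\alpha z|\Phi_u|.$$

Thus (18) holds.

**Proof of (i).** Take $\omega_j=(-1)^{\lfloor\sqrt j\rfloor}$. Steps of bounded fraction satisfy $x_{k+1}\ge(1-\gamma)x_k$, and hence $z_{k+1}\ge(1-\gamma)z_k$. By Lemma 5(b), a sequence that approaches $\Omega$ accumulates at both of its endpoints.

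**Proof of (ii).** Suppose that an oracle rule converges to an optimal solution on every $f^\omega$. By Lemma 5(a), $u(x_k)\to-s$ whenever $\omega$ is eventually equal to $s$.

We construct sign sequences $\omega^{(l)}$ that are eventually equal to $(-1)^l$, beginning with $\omega^{(0)}\equiv1$. Run the rule on $f^{\omega^{(l)}}$, and choose an index $k_l$, larger than the previous ones, with

$$(-1)^lu(x_{k_l})<-\tfrac12.$$

Only finitely many queries are made before $x_{k_l}$ is produced. By Lemma 4(c), there is a number $J_l$, which we take larger than the previous ones, such that their answers depend only on the first $J_l$ signs. Let $\omega^{(l+1)}$ agree with $\omega^{(l)}$ up to $J_l$ and equal $(-1)^{l+1}$ afterwards.

These sequences stabilize coordinatewise to a sequence $\omega$. For every $l$, the run on $f^\omega$ coincides with the run on $f^{\omega^{(l)}}$ up to $x_{k_l}$. On $f^\omega$, therefore, $u(x_k)$ is infinitely often below $-1/2$ and infinitely often above $1/2$. This contradicts the assumed convergence. ∎

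**Remark** The linear growth in (13) cannot be replaced by any higher power. Fix $p>1$ and use the weights $w_j=2^{-(p-1)j}$ in (17). Then $\Phi$ is convex and continuously differentiable, and Lemma 4(b) holds with another constant. The proof of Theorem 4(i) applies unchanged. Since $H_s\ge2\zeta-20\ge\zeta$ for $\zeta\ge20$, we have

$$\Phi(u,z)\ge z\sum_{j\ge i+6}w_j\ge cz^p\qquad(2^{-i-1}<z\le2^{-i},\ i\ge1).$$

Thus steps of bounded fraction can fail even when $\varphi\ge c(\operatorname{tr}Z)^p$ near $\Omega$.

## 7 Concluding remarks

Under Assumptions 1–3, step size control always secures optimal accumulation points, as was shown in [11]. It also secures convergence of the whole sequence when a strictly complementary solution exists. For problem (P) in general it cannot do so, even with a smooth objective and a free choice of starting point.

Two questions remain. In the diagonal case, Theorem 4 does not exclude steps that are chosen with complete knowledge of $f$ and use fractions of the distance to the boundary arbitrarily close to one. We do not know whether such steps can always produce convergence. It would also be interesting to determine which nonpolyhedral feasible sets admit an objective with the property in Theorem 3.

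## References

1. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
2. De Marchi, A., Malitsky, Y., Taylor, A.B.: Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834 (2026)
3. Dikin, I.I.: Iterative solution of problems of linear and quadratic programming. Sov. Math. Dokl. **8**, 674–675 (1967)
4. Gilbert, J.Ch., Gonzaga, C.C., Karas, E.: Examples of ill-behaved central paths in convex optimization. Math. Program. **103**, 63–94 (2005)
5. Gonzaga, C.C., Carlos, L.A.: A primal affine scaling algorithm for linearly constrained convex programs. Tech. Report ES-238/90, COPPE, Federal University of Rio de Janeiro (1990)
6. Losert, V., Akin, E.: Dynamics of games and genes: discrete versus continuous time. J. Math. Biol. **17**, 241–251 (1983)
7. McLinden, L.: An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem. Pac. J. Math. **88**, 101–161 (1980)
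8. Monteiro, R.D.C., Tsuchiya, T.: Global convergence of the affine scaling algorithm for convex quadratic programming. SIAM J. Optim. **8**, 26–58 (1998)
9. Monteiro, R.D.C., Wang, Y.: Trust region affine scaling algorithms for linearly constrained convex and concave programs. Math. Program. **80**, 283–313 (1998)
10. Muramatsu, M.: Affine scaling algorithm fails for semidefinite programming. Math. Program. **83**, 393–406 (1998)
11. Qian, X., Liao, L.-Z., Sun, J.: A strategy of global convergence for the affine scaling algorithm for convex semidefinite programming. Math. Program. **179**, 1–19 (2020)
12. Sun, J.: A convergence proof for an affine scaling algorithm for convex quadratic programming without nondegeneracy assumptions. Math. Program. **60**, 69–79 (1993)
13. Sun, J.: A convergence analysis for a convex version of Dikin's algorithm. Ann. Oper. Res. **62**, 357–374 (1996)
14. Tseng, P., Bomze, I.M., Schachinger, W.: A first-order interior point method for linearly constrained smooth optimization. Math. Program. **127**, 399–424 (2011)
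15. Tseng, P., Luo, Z.-Q.: On the convergence of the affine-scaling algorithm. Math. Program. **56**, 301–319 (1992)
16. Tsuchiya, T.: Global convergence of the affine scaling methods for degenerate linear programming problems. Math. Program. **52**, 377–404 (1991)
17. Tsuchiya, T., Muramatsu, M.: Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. SIAM J. Optim. **5**, 525–551 (1995)
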